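# A Swapping Proof of Exact Sampling from Kronecker Family Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moreno, Pfeiffer, Neville and Kirshner proved that their Group Probability algorithms, run with exact binomial draws, sample exactly from the Kronecker Product Graph Model (KPGM) and the mixed KPGM (mKPGM). Their proof computes the probability of each output graph. We prove the same theorems, for the same algorithms and all parameter values, without that computation. We let the algorithm take its edge counts from a true sample of the model, and observe that renaming some cells swaps the true sample with the output. One paragraph covers both models. Separately, we bound the expected running times, for a fixed seed and unit-cost real arithmetic, and note that a known Poisson technique gives an exact KPGM sampler with no groups.**

## I. Introduction

Testing a network against a random graph model usually requires many samples from the model. For the KPGM [1] and the mKPGM [2], visiting every pair of nodes is too slow on large graphs. Moreno et al. [3] showed that the usual fast substitutes, which place one edge at a time, have the wrong distribution. They introduced *Group Probability* (GP) sampling, which groups cells of equal probability, draws a binomial count for each group, and places that many edges in the group. Their main theorem [3, Theorem 2] is that GP sampling is exact for the KPGM. They also prove the analogous result for the mKPGM.

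Their proof finds the probability of each ordered sequence of accepted cells, sums over orderings, cancels the result against the binomial mass function, and multiplies over groups. The calculation is then repeated for the mKPGM. Ramani et al. [4] follow [3] in computing single-edge probabilities for this procedure, and develop another Kronecker sampler from geometric jumps, unranking and Morton codes. A journal sequel [5] extends GP sampling to further models; its full text was not available to us for comparison. The shortest other argument we know is the textbook one relating $G(n,p)$ to $G(n,M)$ [6]: condition on the counts, and show that both the model and the sampler are then uniform.

We replace these steps by one identity. Let $H$ be a true sample, and let $E$ be the output of the algorithm when it uses the counts of $H$. A swap of cells shows that

$$\Pr(H=A,\;E=B)=\Pr(H=B,\;E=A)\tag{1}$$

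for all edge sets $A,B$. Summing over $A$ proves the theorem. The proof counts no orderings, uses no mass function, and identifies no conditional distribution.

The symmetry behind (1) is classical. It also underlies the textbook argument and the theory of finite exchangeable sequences [7], and (1) says that $(H,E)$ is an exchangeable pair in the sense of Stein [8]. Our contribution is the shorter proof obtained by applying this symmetry directly to the random inputs of the algorithm. The algorithms and their exactness are due to [3].

The proof of the main theorem consists of Section III-A and the first two proofs in the appendix. It does not use the complexity subsections or Section V.

## II. Background

Fix integers $b\ge2$ and $K\ge1$ and a seed $\Theta=(\theta_{ij})\in[0,1]^{b\times b}$. Call a pair $a=(i,j)\in\{1,\dots,b\}^2$ a *letter*. Put $S=\sum_a\theta_a$ and $\mu=S^K$.

### A. Kronecker Product Graph Model

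**Space of graphs:** Graphs are directed, may have loops, and have $N_v=b^K$ nodes. We regard a graph as a set of *cells* $(u,v)$. The word $w=a_1\cdots a_K$, with $a_l=(i_l,j_l)$, names the cell

$$u=1+\sum_{l=1}^K(i_l-1)b^{K-l},\qquad v=1+\sum_{l=1}^K(j_l-1)b^{K-l}.$$

Every cell has exactly one name.

**Model:** The entry of the $K$-th Kronecker power of $\Theta$ at $w$ is $\pi_w=\theta_{a_1}\cdots\theta_{a_K}$. The KPGM includes each cell $w$ independently with probability $\pi_w$. The expected number of edges is $\sum_w\pi_w=\mu$.

### B. Mixed Kronecker Product Graph Model

**Model:** Given $1\le\ell\le K$, the mKPGM builds layers $E_\ell,\dots,E_K$, where $E_k$ is a set of words of length $k$. The layer $E_\ell$ is a KPGM sample. Given the earlier layers, $E_k$ includes each word $wa$ with $w\in E_{k-1}$ independently with probability $\theta_a$, and includes no other words. The resulting graph is $E_K$. The expected size of $E_k$ is $S^k$.

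### C. Conventions

**Sampling:** All draws are exact and use fresh randomness, as in the theorems of [3]. The normal and Poisson approximations used in the implementation of [3] lie outside both those theorems and ours.

**Complexity:** Uniform random draws and real arithmetic, including $\ln$, $\exp$ and rounding, have unit cost. Implied constants may depend on the seed. Let $m$ be the number of entries of $\Theta$ equal to 1, and let $\rho$ be its largest entry below 1, or 0 if there is none. Then $m^K\le\mu$ cells have $\pi_w=1$, and all other cells have $\pi_w\le\rho$.

## III. Group Probability Sampling for KPGM

### A. Representation

A *group* $C$ is the set of all rearrangements of a word. The groups partition the cells, and $\pi_w$ has a constant value $p_C$ on $C$. These are the groups indexed by letter counts in [3, Eqs. (1)–(2)]. Different groups may have the same value $p_C$.

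Shuffling a word by a uniform permutation of its positions gives a uniform element of its group. Indeed, the permutations producing any one rearrangement form a coset of those fixing the word.

### B. Algorithm

In this notation, Algorithm 1 of [3] reads as follows.

> **Algorithm 1.** Start with $E=\emptyset$. For each group $C$:
>
> 1. Draw $x_C\sim\mathrm{Bin}(|C|,p_C)$.
> 2. While $|E\cap C|<x_C$, shuffle a fixed word of $C$, and add the result to $E$ unless it is already there.
>
> Return $E$.

### C. Complexity

There are at most $(K+1)^{b^2}=O(N_v)$ groups, and each takes time $O(K)$ to set up. An exact binomial draw takes time $O(1+x_C)$, by jumping from success to success with geometric variables [9]. A shuffle, with a duplicate test in a trie, takes time $O(K)$. It remains to count shuffles.

Write $T=|C|$ and $p=p_C$. Given $x_C=x$, the expected number of shuffles is

$$\sum_{j=0}^{x-1}\frac{T}{T-j}\le\frac{Tx}{T-x+1}.$$

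If $p<1$ and $1\le x\le T$, then

$$\frac{x}{T-x+1}\Pr(x_C=x)=\frac{p}{1-p}\Pr(x_C=x-1).$$

Summing over $x$ bounds the expected number of shuffles by $Tp/(1-p)\le Tp/(1-\rho)$. If $p=1$, the harmonic sum above is at most $T(1+\ln T)$. The expected total over all groups is therefore at most

$$\frac{\mu}{1-\rho}+(1+2K\ln b)\,m^K.$$

If some entry of $\Theta$ lies strictly between 0 and 1, then $m<S$ and this total is $O(\mu)$. The expected time is then $O(K(N_v+\mu))$, which is the bound of [3] in expectation. For a 0/1 seed, where the graph is deterministic, we obtain $O(KN_v+K^2\mu)$.

### D. Analysis

Call a random list of elements of a finite set $C$ *symmetric* if it almost surely contains every element of $C$, and renaming the elements by any fixed permutation of $C$ leaves its distribution unchanged. An infinite list of independent uniform elements is symmetric. So is a uniformly random ordering of $C$.

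The following statements are proved in the appendix.

**Lemma 1.** *Let a finite set be partitioned into groups. For each group $C$, let $p_C\in[0,1]$, let $x_C\sim\mathrm{Bin}(|C|,p_C)$, and let $L_C$ be a symmetric list on $C$, with all counts and lists independent. Let $E$ consist of the first $x_C$ distinct entries of each $L_C$. Then $E$ includes the elements independently, each element of $C$ with probability $p_C$.*

**Theorem 1** (Theorems 1 and 2 of [3])**.** *For every $\Theta\in[0,1]^{b\times b}$ and $K\ge1$, Algorithm 1 halts almost surely and its output has the KPGM distribution. That is, for every set $B$ of cells,*

$$\Pr(E=B)=\prod_{w\in B}\pi_w\prod_{w\notin B}(1-\pi_w).$$

*In particular, $\Pr(w\in E)=\pi_w$ for every cell $w$.*

## IV. Group Probability Sampling for mKPGM

### A. Representation

Given $E_{k-1}$, the candidates for layer $k$ fall into the disjoint groups $C_a=\{wa:w\in E_{k-1}\}$, one for each letter $a$. The cells of $C_a$ have probability $\theta_a$.

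### B. Algorithm

The following is Algorithm 2 of [3]. We read the offsets in its line 14 as $i$ for the row and $j$ for the column, so that the line appends the letter $(i,j)$.

> **Algorithm 2.** Generate $E_\ell$ by Algorithm 1. For $k=\ell+1,\dots,K$, start with $E_k=\emptyset$, and for each letter $a$:
>
> 1. Draw $x_a\sim\mathrm{Bin}(|E_{k-1}|,\theta_a)$.
> 2. Order $C_a$ uniformly at random, and add its first $x_a$ cells to $E_k$.
>
> Return $E_K$.

### C. Complexity

The cost of the first layer is given by Section III-C with $\ell$ in place of $K$. With cells stored as integer pairs, each later layer $k$ takes time $O(1+|E_{k-1}|)$. The later layers together take expected time $O(K+\sum_{k<K}S^k)=O(K+\mu)$.

### D. Analysis

Lemma 1 applies to each layer without change.

**Theorem 2** (Theorems 3 and 4 and Corollary 1 of [3])**.** *Let $\Theta\in[0,1]^{b\times b}$ and $1\le\ell\le K$. In Algorithm 2, each layer $E_k$ with $k>\ell$ has the same conditional distribution, given the earlier layers, as in the mKPGM. The output has the mKPGM distribution.*

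## V. Exact Edge by Edge Sampling

Theorems 1 and 2 concern specific algorithms. If one asks only for *some* exact and scalable KPGM sampler, the groups and the rejection loop can be removed as well.

This section specializes a known method. Yun and Vishwanathan [10] observed that dropping a Poisson number of Kronecker edges gives independent Poisson counts in the cells. Rohe et al. [11] use the same fact for low-rank models. Exact generation of independent Bernoulli variables from Poisson points appears in Fukui and Todo [12] and in Bogachev et al. [13].

### A. Algorithm

Put $c=1/(1-\rho)$. If $S=0$, return the empty graph. Otherwise proceed as follows.

> **Algorithm 3.**
>
> 1. Draw $n\sim\mathrm{Poisson}(c\mu)$. Draw $n$ words of length $K$, each letter independently equal to $a$ with probability $\theta_a/S$.
> 2. Keep each distinct drawn word $w$ with $\pi_w<1$ independently with probability $\pi_w/(1-e^{-c\pi_w})$.
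> 3. Return the kept words, together with all $m^K$ words made of letters with $\theta_a=1$.

### B. Analysis

**Theorem 3.** *For every $\Theta\in[0,1]^{b\times b}$ and $K\ge1$, Algorithm 3 samples exactly from the KPGM. Using it for the first layer of Algorithm 2 gives an exact mKPGM sampler. For a fixed seed, in the cost model of Section II-C, both take expected time $O(K(1+\mu))$.*

## VI. Conclusions

GP sampling is exact because it draws the correct counts and treats the cells of each group alike. A single swap turns this observation into a proof for both models. It handles all groups at once, needs no separate case for probabilities 0 or 1, and applies equally to placement by rejection and placement by random ordering.

## Appendix

**Proof of Lemma 1:** Let $H$ be a random set with the claimed distribution, independent of the lists $L=(L_C)$. By the definition of the binomial distribution, the numbers $|H\cap C|$ are independent $\mathrm{Bin}(|C|,p_C)$ variables. We may therefore take $x_C=|H\cap C|$.

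We prove (1). Both sides vanish unless $A$ and $B$ have equally many elements in each group. In that case, pair the elements of $A\setminus B$ with those of $B\setminus A$ within each group, and let $\tau$ swap each pair and fix everything else. Then $\tau$ exchanges $A$ and $B$. Since $\tau$ preserves the groups, $(\tau H,\tau L)$ has the same distribution as $(H,L)$. Renaming changes neither the counts nor the positions at which a list shows a new element, so the input $(\tau H,\tau L)$ produces the output $\tau E$. Hence $(\tau H,\tau E)$ has the same distribution as $(H,E)$, which gives (1).

Summing (1) over $A$ gives $\Pr(E=B)=\Pr(H=B)$. ∎

**Proof of Theorem 1:** For each group $C$, draw in advance an infinite list $L_C$ of independent shuffles. Its entries are uniform on $C$ by Section III-A, so the list is symmetric. Algorithm 1 reads it until $x_C$ distinct cells have appeared, which happens almost surely, and keeps those cells. Apply Lemma 1. ∎

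**Proof of Theorem 2:** The first layer has the correct distribution by Theorem 1. Given the layers before $k$, apply Lemma 1 to the groups $C_a$, with their random orderings as the lists. It shows that $E_k$ includes each candidate $wa$ independently with probability $\theta_a$. These two properties are the definition of the mKPGM. ∎

**Proof of Theorem 3:** Each word in step 1 equals $w$ with probability $\pi_w/\mu$. For nonnegative integers $(n_w)$ with sum $n$, the probability that each $w$ is drawn exactly $n_w$ times is

$$e^{-c\mu}\frac{(c\mu)^n}{n!}\cdot n!\prod_w\frac{(\pi_w/\mu)^{n_w}}{n_w!}=\prod_w e^{-c\pi_w}\frac{(c\pi_w)^{n_w}}{n_w!}.$$

So the cells are hit independently, with probabilities $1-e^{-c\pi_w}$. If $\pi_w<1$, then $\pi_w\le\rho$, and $e^t\ge1+t$ gives

$$1-e^{-c\pi_w}\ge\frac{c\pi_w}{1+c\pi_w}=\frac{\pi_w}{1-\rho+\pi_w}\ge\pi_w.$$

Cells with $\pi_w=0$ are never drawn, so step 2 uses valid probabilities. It leaves each cell with $\pi_w<1$ present independently with probability $\pi_w$, and step 3 supplies the cells with $\pi_w=1$. The proof of Theorem 2 uses only the distribution of the first layer, so the mKPGM sampler is exact too.

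Drawing $n$ by summing exponential variables takes time $O(1+n)$ [9]. Each drawn or listed word costs $O(K)$, and the expected number of such words is $c\mu+m^K\le(c+1)\mu$. This gives the bound for the KPGM. The bound for the mKPGM follows from Section IV-C and $S^\ell\le1+\mu$. ∎
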